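\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Zb}{{\mathbb{Z}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\A}{{\cal A}}
\newcommand{\D}{{\cal D}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\M}{{\cal M}}
\newcommand{\Sc}{{\cal S}}
\begin{document}

\title{The number of sample paths needed to estimate an ergodic process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One sample path does not suffice to estimate an ergodic process with prescribed accuracy, even if the observer decides when to stop.
We determine how many independent paths do.
To estimate block distributions within \(\epsilon\) in total variation with error probability \(\delta\leq 1/e\), for all binary ergodic processes and any block length, the least number of paths lies between \(\kappa\) and \(\kappa+2\), where \(\kappa=\ln\delta/\ln(1-\epsilon)\).
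No mixing condition is assumed, and the upper bound holds for any countable alphabet.
When the number \(k\) of paths grows, an integral test decides which accuracies are attainable, and the threshold is near \((\ln\ln k)/k\).
We also give confidence bounds for any countable class of functions into \([0,1]\) that hold at all dyadic path lengths at once and adapt to the unknown convergence rate.
\end{abstract}

\section{Introduction}\label{sec-intro}
Let \(P\) be the law of an unknown stationary ergodic process \(X_0,X_1,\ldots\) with values in \(\{0,1\}\).
Suppose that we may observe \(k\) independent sample paths, each for as long as we wish.
We want to stop and announce an estimate with an accuracy and a confidence that were fixed in advance.

The ergodic theorem has no universal rate \cite{shields96}, so the time to stop must be found from the data.
Takahashi \cite{takahashi11} showed that one path is not enough for this.
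Given countably many stopping-time estimators, he constructed a zero-entropy ergodic process for which none of them has a positive probability of being correct at all accuracies.
He also showed that some processes with arbitrarily slow convergence can be estimated, so slowness alone is not the obstruction.
In this paper we show that the missing resource is the number of independent paths, and we compute how many are required.

Write \(P|\ell\) for the law of \((X_0,\ldots,X_{\ell-1})\), and let \(d(p,q):=\sup_A|p(A)-q(A)|\).
We write \(\Pr_P\) for probability when the paths are independent with law \(P\).
Following \cite{takahashi11}, a {\it \((k,\ell)\)-estimator} is a partial function \(f\) from \(k\)-tuples of finite binary strings to distributions on \(\{0,1\}^\ell\), whose value, once defined, is unchanged when the strings are extended.
Its value on \(k\) infinite paths is its value on sufficiently long prefixes, if there is one.
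Let \(K(\epsilon,\delta)\) be the least \(k\) such that for every \(\ell\) some \((k,\ell)\)-estimator \(f\) satisfies
\begin{equation}\label{goal}
\forall P\text{ ergodic}\quad {\Pr}_P\bigl(f\text{ is defined and }d(f,P|\ell)\leq\epsilon\bigr)\geq1-\delta.
\end{equation}

\begin{theorem}\label{th-1}
Let \(0<\epsilon<1\), \(0<\delta\leq1/e\), and \(\kappa:=\ln\delta/\ln(1-\epsilon)\). Then
\[
\lceil\kappa\rceil\leq K(\epsilon,\delta)\leq\lfloor\kappa\rfloor+2.
\]
The upper bound is attained by an algorithm that takes \(\ell\) as an input and halts almost surely for every ergodic \(P\).
The lower bound holds even if (\ref{goal}) is required only for zero-entropy \(P\).
\end{theorem}

Thus \(K(\epsilon,\delta)\) is about \(\epsilon^{-1}\ln(1/\delta)\), and it is one of two consecutive integers unless \(\kappa\) is an integer.
For example, for \(\epsilon=\delta=0.05\), sixty paths suffice for every ergodic process and any block length, and fifty-eight do not.

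The estimator waits until the empirical distributions of the paths almost coincide.
For paths \(X^1,\ldots,X^k\) with values in a countable alphabet \(\A\), and for \(a\in\A\), let
\begin{equation}\label{overlap}
\mu^i_t(a):=2^{-t}\sum_{s=0}^t\binom{t}{s}I_{X^i_s=a},\qquad
m_n(a):=\frac1n\sum_{t=0}^{n-1}\min_{1\leq i\leq k}\mu^i_t(a),
\end{equation}
where \(I\) denotes the indicator.
We call the measure \(m_n\) the {\it overlap}.
It has mass at most one and is computed from the first \(n\) symbols of the paths.
The next theorem says that, with high probability, the overlap never exceeds the true distribution by much, at any time or on any set.

\begin{theorem}\label{th-2}
Let \(k\geq2\), and let \(X^1,\ldots,X^k\) be independent stationary \(\A\)-valued processes with the same one-dimensional distribution \(p\).
For \(\delta>0\) and \(1/k\leq\epsilon<1\),
\begin{gather}
\Pr\bigl(\exists n\ \exists A\subseteq\A\quad \delta\, m_n(A)^k>p(A)^{k-1}\bigr)\leq\delta,\label{mult}\\
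\Pr\bigl(\exists n\ \exists A\subseteq\A\quad m_n(A)>p(A)+\epsilon\bigr)\leq(1-\epsilon)^{k-1}.\label{add}
\end{gather}
If each \(X^i\) is ergodic, then \(m_n(\A)\to1\) in probability.
\end{theorem}

Outside the event in (\ref{add}), every probability distribution \(q\geq m_n\) satisfies
\begin{equation}\label{certificate}
d(q,p)\leq\epsilon+1-m_n(\A),
\end{equation}
because \(q(A)\leq m_n(A)+1-m_n(\A)\).
The right side of (\ref{certificate}) is observable.
The exponent in (\ref{add}) cannot be increased: take the equal mixture of two constant sequences and let \(\epsilon\uparrow1/2\).

The paths need not start in equilibrium.
\begin{corollary}\label{col-1}
Let the paths be independent with a law \(Q\geq cP\), where \(0<c\leq1\) and \(P\) is stationary with one-dimensional distribution \(p\).
For \(0<\epsilon<1\), the probability in (\ref{add}) is at most \(e(1-c\epsilon)^k/(1-\epsilon)\).
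If \(P\) is ergodic and \(Q\ll P\), then \(m_n(\A)\to1\) in probability.
\end{corollary}
Both conditions on \(Q\) hold for an irreducible positive recurrent Markov chain whose initial distribution is at least \(cp\).
So stopping on agreement of several chains from an overdispersed start, as advocated by Gelman and Rubin \cite{gelman92}, can be given a finite-sample guarantee without a bound on the mixing time or the number of states.

We return to the question of \cite{takahashi11}, where all accuracies are required together.
Suppose that infinitely many independent paths are available, and fix block lengths \(\ell_k\geq k\).
A {\it scheme} is a sequence \((f_k)\), where \(f_k\) is a \((k,\ell_k)\)-estimator applied to the first \(k\) paths.
Given accuracies \((\epsilon_k)\), the scheme {\it succeeds} if, for all but finitely many \(k\), \(f_k\) is defined and \(d(f_k,P|\ell_k)\leq\epsilon_k\).

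\begin{theorem}\label{th-3}
Let \(0<\epsilon_k<1\), with \(\epsilon_k\) nonincreasing and \(k\epsilon_k\) nondecreasing.
\begin{enumerate}
\item[(i)] If \(\sum_k\epsilon_ke^{-k\epsilon_k}<\infty\), one scheme succeeds with probability one for every ergodic \(P\).
It is computable if \((\ell_k)\) and \((\epsilon_k)\) are computable sequences of rationals.
\item[(ii)] If \(\sum_k\epsilon_ke^{-k\epsilon_k}=\infty\), then for every countable set of schemes there is a zero-entropy ergodic \(P\) for which each of them succeeds with probability zero.
\end{enumerate}
\end{theorem}

For instance, if \(\epsilon_k=(\ln\ln k+c\ln\ln\ln k)/k\) for large \(k\), case (i) holds exactly when \(c>2\).
An estimator that gives every accuracy from one path yields a scheme with \(\epsilon_k=1/(2k)\).
Hence (ii) contains Theorem~1 of \cite{takahashi11}.

Our last theorem concerns the length of the paths.
The weights in (\ref{overlap}) give the sharp constant, but they use the observations wastefully.
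With slightly more paths we can use ordinary averages, treat general function classes, and adapt to the convergence rate.

Let \(X\) be a stationary process with values in any measurable space, and let \(\Hc\) be a countable set of measurable functions into \([0,1]\).
Put \(p(h):=\Eb h(X_0)\) and \(\|x\|:=\sup_{h\in\Hc}|x(h)|\).
Take \(2k\) independent paths, and let
\[
A^i_n(h):=\frac1n\sum_{t<n}h(X^i_t),\qquad \bar A_n:=\frac1k\sum_{i=1}^kA^i_n,\qquad r(n):=\Eb\|\bar A_n-p\|.
\]
The function \(r\) is the unknown convergence rate.
From the differences \(D^i_n:=A^i_n-A^{k+i}_n\) we form the statistics
\begin{equation}\label{ZV}
Z_n:=\Eb_\sigma\Bigl\|\sum_{i=1}^k\sigma_iD^i_n\Bigr\|,\qquad V_n:=\frac12\sup_{h\in\Hc}\sum_{i=1}^kD^i_n(h)^2,
\end{equation}
where \(\Eb_\sigma\) is the average over \(\sigma\in\{-1,1\}^k\).
Let \(\D:=\{1,2,4,8,\ldots\}\).

\begin{theorem}\label{th-4}
There is an absolute constant \(C\) with the following property.
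Let \(k\geq2\), \(0<\delta<1\), and
\[
u:=\ln\frac{3\lceil\log_2k\rceil}{\delta},\qquad W_n:=\frac{Z_n+\sqrt{uV_n}+u}{k}.
\]
With probability at least \(1-\delta\), for all \(n\in\D\),
\[
\max\{\|\bar A_n-p\|,\ r(n)\}\leq CW_n\quad\text{and}\quad W_n\leq C\Bigl(\sqrt u\,r(n)+\frac uk\Bigr).
\]
\end{theorem}

So the convergence rate can be read from the data at all dyadic times, up to a factor of order \(\sqrt u\) and an additive term of order \(u/k\).
The following is immediate.

\begin{corollary}\label{col-2}
Let \(k\geq2C^2u/\epsilon\). Stop at the first \(n\in\D\) with \(CW_n\leq\epsilon\), and output \(\bar A_n\).
With probability at least \(1-\delta\), any output has error at most \(\epsilon\), and the rule stops no later than the first \(n\in\D\) with \(r(n)\leq\epsilon/(2C^2\sqrt u)\).
\end{corollary}

For small \(\epsilon\) and \(\delta\), this takes \(O(\epsilon^{-1}(\ln(1/\delta)+\ln\ln(1/\epsilon)))\) paths, whatever \(\Hc\) is.
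Adams and Nobel \cite{adams10} proved that relative frequencies of an ergodic process on a Polish space converge uniformly over every countable Vapnik--Chervonenkis class of Borel sets.
Then \(r(n)\to0\), so such a class can be estimated from a number of paths that does not depend on its dimension.
If the process happens to be i.i.d.\ on a finite alphabet \(\A\) and \(\Hc\) consists of all indicators, then \(r(n)\leq\sqrt{|\A|/(kn)}\).
With \(k\) of order \(u/\epsilon\), the rule then reads \(O(u|\A|/\epsilon^2)\) symbols in total.
This is within a factor \(O(u)\) of what is needed when independence is known.

\begin{remark}\label{rem-stopping}
The freedom to stop is essential in Theorem~\ref{th-1}.
If the path lengths are bounded in advance, a process that stays for a very long time on each of many periodic orbits shows only \(k\) of them.
The problem then contains the estimation of a distribution on about \(2^\ell/\ell\) points from \(k\) independent draws, and \(k\) must grow exponentially in \(\ell\).

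The order \(1/\epsilon\) has a simple explanation.
By the maximal ergodic inequality, the frequency of a word along one path ever exceeds \(1+\epsilon\) times its probability with probability at most \(1/(1+\epsilon)\).
All \(k\) paths do so with probability at most \((1+\epsilon)^{-k}\).
A union bound over words then gives \(k\) of order \((\ell+\ln(1/\delta))/\epsilon\).
Theorem~\ref{th-2} removes \(\ell\) by applying a maximal inequality once, to a single function of all the paths.
\end{remark}

\begin{remark}\label{rem-earlier}
Comparing independent runs is the idea of Gelman and Rubin \cite{gelman92}.
The usual analysis of their diagnostic assumes a central limit theorem, see \cite{vats21}.
The sequential or fully empirical guarantees for dependent data that we know of restrict the dependence.
Hsu et al.\ \cite{hsu19} treat finite reversible Markov chains.
Cousins, Haddadan and Upfal \cite{cousins20} estimate a variance from the difference of two chains, much as in (\ref{ZV}), and need an upper bound on the relaxation time.
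Kutta and Shao \cite{kutta26} obtain asymptotic confidence sequences under weak dependence.
For general ergodic processes, Khaleghi and Lugosi \cite{khaleghi21} estimate mixing properties in the limit, which does not say when to stop.

For one fixed \(n\), Theorem~\ref{th-4} is a standard empirical bound for \(k\) independent observations, see \cite{bartlett05,maurer09}.
A union bound over \(n\in\D\) adds a term of order \((\ln\ln n)/k\).
This term tends to infinity with \(n\), so it is useless when convergence may be arbitrarily slow.
Confidence sequences such as those of \cite{manole23} are uniform in the number of independent observations.
Here that number is fixed, and the uniformity is in the length of the dependent paths.
\end{remark}

\section{Maximal Inequalities}
We use Hopf's maximal inequality \cite{krengel85} in the following form.
Let \(M\) be a positive linear contraction on \(L^1\) of a probability space, with \(M1=1\).
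For \(g\geq0\) in \(L^1\) and \(\lambda>0\),
\begin{equation}\label{hopf}
\Pr\Bigl(\sup_{n\geq1}\frac1n\sum_{t<n}M^tg>\lambda\Bigr)\leq\frac{\Eb g}{\lambda}.
\end{equation}

For Theorem~\ref{th-4} we also need an inequality for cubes in \(\Zb^k\) whose constant does not depend on \(k\).
The proof is the random covering argument of Lindenstrauss \cite{lindenstrauss01}, which we include for completeness.

\begin{lemma}\label{lem-cubes}
Let \(n_1<\cdots<n_J\) be positive integers with \(n_{j+1}\geq kn_j\), and let \(Q_j:=\{0,\ldots,n_j-1\}^k\).
Let \(g\geq0\) be a finitely supported function on \(\Zb^k\), and let \(\lambda>0\).
Let \(E_j\) be the set of \(s\in\Zb^k\) such that the average of \(g\) on \(s+Q_j\) is at least \(\lambda\).
Then \(|\cup_jE_j|\leq6\lambda^{-1}\sum_tg(t)\).
\end{lemma}
Proof)
We choose cubes at random, for \(j=J,J-1,\ldots,1\) in turn.
Let \(E'_j\) be the set of \(s\in E_j\) such that \(s+Q_j\) meets no cube chosen at a larger scale.
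Choose each \(s+Q_j\), \(s\in E'_j\), independently with probability \(1/|Q_j|\).

Condition on the larger scales.
A point that lies in \(N\) of the candidate cubes has \(N\leq|Q_j|\), so it is covered at scale \(j\) with probability at least
\(1-e^{-N/|Q_j|}\geq(1-1/e)N/|Q_j|\).
The expected sum of \(g\) over the set covered at scale \(j\) is therefore at least \((1-1/e)\lambda|E'_j|\).
The sets covered at different scales are disjoint, so
\[
(1-1/e)\lambda\sum_j\Eb|E'_j|\leq\sum_tg(t).
\]
If \(s\in E_j\setminus E'_j\), then \(s\in s'+Q_l-Q_{l-1}\) for a chosen cube \(s'+Q_l\) with \(l>j\).
This set has at most \((n_l+n_{l-1})^k\leq e|Q_l|\) points.
The expected number of cubes chosen at scale \(l\) is \(\Eb|E'_l|/|Q_l|\).
Hence \(|\cup_jE_j|\leq(1+e)\sum_j\Eb|E'_j|\), and \((1+e)/(1-1/e)<6\).
\qed

\section{Proof of Theorems~\ref{th-1} and \ref{th-2}}
\subsection{Proof of Theorem~\ref{th-2}}
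Letters of probability zero almost surely never occur, so we assume that \(p(a)>0\) for all \(a\).
Let \(T_i\) be the operator that shifts the \(i\)th path and leaves the others fixed.
The paths are independent and stationary, so \(T_i\) preserves their joint law.
Hence (\ref{hopf}) applies to
\[
M:=\prod_{i=1}^k\frac{\mathrm{Id}+T_i}{2},\qquad
g:=\sum_{a\in\A}p(a)^{1-k}\prod_{i=1}^kI_{X^i_0=a}.
\]
We have \(\Eb g=\sum_ap(a)=1\), whatever the size of the alphabet.
By the binomial theorem,
\[
M^tg=\sum_ap(a)^{1-k}\prod_{i=1}^k\mu^i_t(a)\geq\sum_ap(a)^{1-k}\bigl(\min_i\mu^i_t(a)\bigr)^k.
\]
By H\"older's inequality and the convexity of \(x\mapsto x^k\), every nonempty \(A\subseteq\A\) satisfies
\[
\frac{m_n(A)^k}{p(A)^{k-1}}\leq\sum_a\frac{m_n(a)^k}{p(a)^{k-1}}\leq\frac1n\sum_{t<n}M^tg.
\]
Now (\ref{mult}) follows from (\ref{hopf}).

Suppose that \(m_n(A)>x+\epsilon\), where \(x:=p(A)\). Then \(0<x<1-\epsilon\).
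The logarithmic derivative of \((x+\epsilon)^k/x^{k-1}\) is
\[
\frac{x-(k-1)\epsilon}{x(x+\epsilon)},
\]
and it is nonpositive on \((0,1-\epsilon]\) because \(k\epsilon\geq1\). Thus
\[
\frac{m_n(A)^k}{p(A)^{k-1}}>\frac{(x+\epsilon)^k}{x^{k-1}}\geq(1-\epsilon)^{1-k}.
\]
So (\ref{add}) follows from (\ref{mult}) with \(\delta=(1-\epsilon)^{k-1}\).

Finally let each \(X^i\) be ergodic.
The spectral measure \(\nu\) of the sequence \(I_{X^i_s=a}-p(a)\) on \((-\pi,\pi]\) has no atom at \(0\). Therefore
\[
\Eb(\mu^i_t(a)-p(a))^2=\int|\cos(\theta/2)|^{2t}\,d\nu(\theta)\to0.
\]
We also have
\[
0\leq1-\sum_a\min_i\mu^i_t(a)\leq\sum_i\sum_a(p(a)-\mu^i_t(a))^+ .
\]
Each summand is at most \(p(a)\), so the expectation of the right side tends to zero by dominated convergence.
Averaging over \(t<n\) gives \(\Eb(1-m_n(\A))\to0\).
\qed

\subsection{Proof of Corollary~\ref{col-1}}
Write \(Q=cP+(1-c)Q'\) with a probability \(Q'\), and condition on which paths are drawn from \(P\).
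Their number \(N\) is binomial with parameters \(k\) and \(c\).
Discarding the other paths can only increase the overlap.
So the conditional probability of the event in (\ref{add}) is at most \(e(1-\epsilon)^{N-1}\).
Indeed, this follows from Theorem~\ref{th-2} if \(N\epsilon\geq1\), and otherwise the bound is at least one.
Since \(\Eb(1-\epsilon)^N=(1-c\epsilon)^k\), the first claim follows.
The second holds because convergence in probability passes to an absolutely continuous measure.
\qed

\subsection{Proof of Theorem~\ref{th-1}}\label{sub-proof-1}
Let \(k:=\lfloor\kappa\rfloor+2\).
Since \(\delta\leq1/e\) and \(-\ln(1-\epsilon)\leq\epsilon/(1-\epsilon)\), we have \(k>\kappa+1\geq1/\epsilon\).
Also \((1-\epsilon)^{k-1}<\delta\).
Hence there is a rational \(\eta>0\) with \(\epsilon-\eta\geq1/k\) and \((1-\epsilon+\eta)^{k-1}\leq\delta\).

The overlapping \(\ell\)-blocks of a path form an ergodic process on \(\A:=\{0,1\}^\ell\) with one-dimensional distribution \(P|\ell\).
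Compute the overlap of these processes, stop at the first \(n\) with \(m_n(\A)\geq1-\eta\), and output \(m_n/m_n(\A)\).
This uses only rational arithmetic, and by Theorem~\ref{th-2} it halts almost surely.
By (\ref{add}) and (\ref{certificate}), with \(\epsilon-\eta\) in place of \(\epsilon\), the error exceeds \(\epsilon\) with probability at most \(\delta\).

For the lower bound we hide part of the mass behind a long delay, as in \cite{shields96,takahashi11}.
Let \(k<\kappa\), so that \((1-\epsilon)^k>\delta\).
Choose a rational \(w\in(\epsilon,1)\) with \((1-w)^k>\delta\), and choose \(\ell\) with \(\ell2^{-\ell}<w-\epsilon\).
Suppose that \(f\) satisfies (\ref{goal}) for all zero-entropy ergodic \(P\).
One such \(P\) is concentrated on \(000\cdots\), so \(q:=f(0^n,\ldots,0^n)\) is defined for some \(n\).

Let \(S(c)\) be the set of cyclic rotations of a word \(c\in\{0,1\}^\ell\).
The average of \(q(S(c))\) over \(c\) is at most \(\ell2^{-\ell}\).
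Fix \(c\) with \(q(S(c))<w-\epsilon\).
For \(N\) such that \(wN\) is an integer, let \(P^{(N)}\) be uniform on the shifts of the sequence that repeats the word
\[
0^{(1-w)N\ell}\,c^{wN}.
\]
This process is ergodic and has zero entropy.
As \(N\to\infty\), the lower limits of the probabilities of \(0^n\) and of \(S(c)\) are at least \(1-w\) and \(w\), respectively.
So for large \(N\) we have \(d(q,P^{(N)}|\ell)>\epsilon\), while \(f\) outputs \(q\) with probability greater than \(\delta\).
This contradicts (\ref{goal}).
\qed

\section{Proof of Theorem~\ref{th-3}}
\subsection{The convergent case}
The sequence \(k\epsilon_k\) tends to infinity, since otherwise the series would diverge like the harmonic series.
Choose \(k_1\) with \(k_1\epsilon_{k_1}\geq4\), and put
\[
k_{j+1}:=k_j+\lceil1/\epsilon_{k_j}\rceil,\qquad b_j:=k_j\epsilon_{k_j}.
\]
If \(k_j\leq k<k_{j+1}\), then \(k\leq k_j(1+1/b_j)\).
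The two monotonicity assumptions give
\begin{equation}\label{block}
\epsilon_k\geq b_j/k\geq(b_j-1)/k_j,\qquad k\epsilon_k\leq b_j+1.
\end{equation}
There are at least \(k_j/b_j\) such \(k\), so they contribute at least \(\frac34e^{-b_j-1}\) to the series.
Thus \(\sum_je^{-b_j}<\infty\).

For each \(j\), run the rule of Section~\ref{sub-proof-1} on the first \(k_j\) paths, with \(\eta=1/k_j\) and block length \(\max\{\ell_k\mid k<k_{j+1}\}\).
For \(k_j\leq k<k_{j+1}\), let \(f_k\) be the marginal of its output on the first \(\ell_k\) symbols.
Apply (\ref{add}) and (\ref{certificate}) with \(\epsilon=(b_j-2)/k_j\).
The error of the output exceeds \((b_j-1)/k_j\) with probability at most \(e^{3-b_j}\).
By (\ref{block}) and the Borel--Cantelli lemma, the scheme succeeds almost surely.

\subsection{Reduction of the divergent case}
By taking marginals we may assume that \(\ell_k=k\).
Let \(\M\) be the compact metrizable space of stationary binary processes with the weak topology.
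The ergodic processes form a \(G_\delta\) set, and the processes supported on one periodic orbit are dense \cite{parthasarathy61}.
Entropy is upper semicontinuous, so the zero-entropy ergodic processes form a dense \(G_\delta\) set.
By Baire's theorem, it suffices to fix one scheme and show that the set of \(P\in\M\) for which it succeeds with positive probability is meager.

Let \(G(P,k_0)\) be the event that \(f_k\) is defined and \(d(f_k,P|k)\leq\epsilon_k\) for all \(k\geq k_0\).
Let \(B\) be an event that prescribes the first \(b\) symbols of the first \(b\) paths, for some \(b\), and let \(\beta>0\) be rational. Put
\[
\Sc(k_0,B,\beta):=\{P\in\M\mid {\Pr}_P(B\cap G(P,k_0))>0.9\beta,\ {\Pr}_P(B)<\beta\}.
\]
If \(\Pr_P(G(P,k_0))>0\), the martingale convergence theorem gives a \(B\) with \(\Pr_P(G(P,k_0)\mid B)>0.9\).
Then \(P\) belongs to one of these countably many sets.
So (ii) follows from the next lemma.

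\begin{lemma}\label{lem-nowhere}
If \(\sum_k\epsilon_ke^{-k\epsilon_k}=\infty\), each \(\Sc=\Sc(k_0,B,\beta)\) is nowhere dense.
\end{lemma}

We use a theorem of Robbins and Siegmund \cite{robbins72}.
Let \(U_1,U_2,\ldots\) be independent and uniform on \([0,1]\).
If \(c_k>0\) is nondecreasing, \(c_k/k\) is nonincreasing, and \(\sum_k(c_k/k)e^{-c_k}=\infty\), then almost surely \(\min_{i\leq k}U_i\geq c_k/k\) for infinitely many \(k\).

Define
\[
w_k:=\min\{\epsilon_k,k^{-1/2}\}+3/k,\qquad J:=\{k\mid\epsilon_k\leq k^{-1/2}\},\qquad E_k:=\{\min_{i\leq k}U_i\geq w_k\}.
\]
The theorem applies to \(c_k=k\epsilon_k+3\), so almost surely infinitely many \(E_k\) occur.
For \(k\notin J\) we have \(\Pr(E_k)\leq e^{-\sqrt k}\), which is summable. Therefore
\begin{equation}\label{io}
\Pr(E_k\text{ occurs for infinitely many }k\in J)=1.
\end{equation}
Note also that \(w_k\) decreases strictly to zero, and that \(w_{4k^2}\leq1/k\) for \(k\geq2\).

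\subsection{Construction for Lemma~\ref{lem-nowhere}}
Suppose that \(\Sc\) is dense in a nonempty open set \(O\).
We add periodic components to a process one at a time, in such a way that mass \(w_k\) is added after the behavior of \(f_k\) has been fixed.

Take \(P\in\Sc\cap O\).
Choose \(b'\geq b\) and \(0<\rho<1\) such that \(O\) contains every \(Q\in\M\) with \(d(Q|b',P|b')<\rho\).
Choose \(s\geq\max\{k_0,b',2\}\) such that
\begin{equation}\label{choice-s}
w_s<\rho/2,\qquad \forall k\geq s\quad 64k^72^{-k}\leq0.1\beta.
\end{equation}
By (\ref{io}) there is \(t\geq s\) such that \(J':=J\cap[s,t]\) satisfies
\begin{equation}\label{choice-t}
\Pr(\cup_{k\in J'}E_k)>0.9.
\end{equation}
Let \(N:=4t^2\), redefine \(w_N:=0\), and fix \(\zeta>0\) with \(N^2\zeta<\min\{\rho/2,\beta/100\}\).
For \(s\leq l<N\), define \(v_l\in(0,1)\) by \(1-v_l=(1-w_l)/(1-w_{l+1})\).
We construct \(Q^{(s)},\ldots,Q^{(N)}\in\Sc\), starting from \(Q^{(s)}:=P\) and \(n_{s-1}:=N\).

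Stage \(l\), for \(s\leq l<N\):
Since \(Q^{(l)}\in\Sc\), there is \(n_l\geq n_{l-1}\) such that the event
\[
H_l:=B\cap\{f_l\text{ is defined on the first }n_l\text{ symbols of the first }l\text{ paths}\}
\]
has probability greater than \(0.9\beta\) under \(\Pr_{Q^{(l)}}\).
Let \(q_l\) be the expectation of \(f_lI_{H_l}\) under \(\Pr_{Q^{(l)}}\).
It is a measure on \(\{0,1\}^l\) of mass at most one.

For \(c\in\{0,1\}^l\) and \(s\leq k\leq l\), let \(S_k(c)\) be the set of words of length \(k\) that occur in \(ccc\cdots\).
The average of \(q_k(S_k(c))\) over \(c\) is at most \(l2^{-k}\).
So the average of \(\sum_{k=s}^l2^kq_k(S_k(c))\) is at most \(l^2\), and there is a word \(c^{(l)}\) with
\begin{equation}\label{unexpected}
q_k(S_k(c^{(l)}))\leq l^22^{-k}\qquad(s\leq k\leq l).
\end{equation}
Let \(\pi_l\) be the stationary periodic process that repeats \(c^{(l)}\), and put
\[
\tilde Q^{(l)}:=(1-v_l)Q^{(l)}+v_l\pi_l.
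\]
Choose \(Q^{(l+1)}\in\Sc\) with \(d(Q^{(l+1)}|n_l,\tilde Q^{(l)}|n_l)<\zeta\).

This choice is possible provided that \(\tilde Q^{(l)}\in O\).
By induction, the distribution of \(N\)-blocks under \(\tilde Q^{(l)}\) is within \((l-s)\zeta\) of that under
\begin{equation}\label{mixture}
\frac{1}{1-w_{l+1}}\Bigl((1-w_s)P+\sum_{j=s}^{l}(w_j-w_{j+1})\pi_j\Bigr).
\end{equation}
Hence \(d(\tilde Q^{(l)}|b',P|b')\leq w_s+N\zeta<\rho\), as required.

\subsection{Proof of Lemma~\ref{lem-nowhere}}
Let \(Q:=Q^{(N)}\).
For \(k\in J'\), put \(A_k:=\cup_{l=k}^{4k^2-1}S_k(c^{(l)})\).
From (\ref{mixture}) with \(l=N-1\),
\[
(Q|k)(A_k)\geq w_k-w_{4k^2}-N\zeta>\epsilon_k+1/k.
\]
On the other hand, (\ref{unexpected}) gives \(q_k(A_k)\leq64k^62^{-k}\).
Let \(H'_k:=H_k\cap\{f_k(A_k)\leq1/k\}\), where \(f_k(A_k)\) is the mass that the output gives to \(A_k\).
By Markov's inequality and (\ref{choice-s}),
\begin{equation}\label{wrong}
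{\Pr}_{Q^{(k)}}(H'_k)\geq0.8\beta,\qquad H'_k\subseteq B\setminus G(Q,k_0).
\end{equation}
The event \(H'_k\) depends only on the first \(n_k\) symbols of the first \(k\) paths.

We now couple the stages.
Independently for each \(i\leq t\), construct paths \(Y^{i,l}\) with law \(Q^{(l)}\), for \(l=s,\ldots,N\) in turn.
Given \(Y^{i,l}\), toss a new coin \(\xi_{i,l}\) that equals \(1\) with probability \(v_l\).
Keep \(Y^{i,l}\) if \(\xi_{i,l}=0\), and replace it with a new sample of \(\pi_l\) otherwise.
The result has law \(\tilde Q^{(l)}\).
Using new randomness, couple it with \(Y^{i,l+1}\) so that the first \(n_l\) symbols differ with probability at most \(\zeta\).

Let \(E'_k\) be the event that \(\xi_{i,l}=0\) for all \(i\leq k\) and \(k\leq l<N\).
For each \(i\), the events \(\{\forall l\geq k\ \xi_{i,l}=0\}\) increase with \(k\) and have probability \(1-w_k\).
So the indicators of \((E'_k)_{k\in J'}\) have the same joint law as those of \((E_k)_{k\in J'}\).

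Let \(F_k\) be the event that \(k\) is the largest element of \(J'\) for which \(E'_k\) occurs.
These events are disjoint, and by (\ref{choice-t}) their probabilities add up to more than \(0.9\).
The event \(F_k\) is determined by the coins \(\xi_{i,l}\) with \(l\geq k\), so it is independent of \((Y^{i,k})_{i\leq k}\).
By (\ref{wrong}),
\[
\Pr\bigl(\exists k\in J'\quad F_k\text{ occurs and }(Y^{i,k})_{i\leq k}\in H'_k\bigr)\geq0.72\beta.
\]
All the couplings succeed except with probability at most \(tN\zeta<0.01\beta\).
If they succeed and \(F_k\) occurs, then \(Y^{i,N}\) and \(Y^{i,k}\) have the same first \(n_k\) symbols for all \(i\leq k\).
It follows that \(\Pr_Q(B\setminus G(Q,k_0))\geq0.71\beta\).
But \(Q\in\Sc\), so this probability is less than \(0.1\beta\).
This contradiction proves the lemma and Theorem~\ref{th-3}.
\qed

\section{Proof of Theorem~\ref{th-4}}
In this section \(n\) and \(L\) range over \(\D\), and \(\Lambda:=\lceil\log_2k\rceil\).
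Note that \(u=\ln(3\Lambda/\delta)\geq1\).
The letter \(C\) denotes absolute constants, which may change from line to line.

\subsection{Convex statistics}
Let \(\Gamma_n\) be a fixed bounded measurable convex function of \((A^1_n,\ldots,A^{2k}_n)\).
For \(n\geq L\), an average of length \(n\) is the mean of \(n/L\) consecutive averages of length \(L\).
Hence \(\Eb\Gamma_n\) is nonincreasing in \(n\).
For \(\lambda>0\) the function \(e^{\lambda\Gamma}\) is also convex.
Applying (\ref{hopf}) to the shift of all paths by \(L\), we get
\begin{equation}\label{late}
\Pr(\exists n\geq L\ \ \Gamma_n>z)\leq e^{-\lambda z}\,\Eb e^{\lambda\Gamma_L}.
\end{equation}
Convexity is used in the same way for exchangeable samples in \cite{manole23}.

Regard the expressions in (\ref{ZV}) as functions \(Z(x)\) and \(V(x)\) of \(x=(x_1,\ldots,x_k)\), where \(\|x_i\|\leq1\).
Let \(G\) be either of them, and write \(G_n:=G(D^1_n,\ldots,D^k_n)\).
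The function \(G\) is convex, it is even in each \(x_i\), and \(0\leq G\leq k\).
Let \(G^{(i)}\) be obtained by replacing \(x_i\) with \(0\).
Then \(0\leq G-G^{(i)}\leq1\).
Subadditivity of the norm and of the supremum gives \(\sum_iG^{(i)}\geq(k-1)G\), that is, \(\sum_i(G-G^{(i)})\leq G\).
A function with these two properties is called self-bounding.
Since \(D^1_n,\ldots,D^k_n\) are independent, the inequality of Boucheron, Lugosi and Massart \cite[Theorem~6.12]{blm13} gives
\begin{equation}\label{self}
\Eb e^{\lambda G_n}\leq\exp\bigl((e^\lambda-1)\Eb G_n\bigr)\quad\text{for all real }\lambda.
\end{equation}

The main step is to exclude that \(G_n\) is accidentally small at one of arbitrarily many early times.
We do this by comparing \(G\) with a product of affine functions, to which Lemma~\ref{lem-cubes} applies.

\begin{lemma}\label{lem-linear}
For each \(x\) there are linear functionals \(\psi_1,\ldots,\psi_k\) of norm at most one such that
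\(\Psi(y):=\prod_i(1-\psi_i(y_i)/2)\) satisfies
\[
\Psi(y)\geq2^{-G(y)-1}e^{0.3G(x)}\,\Psi(x)\quad\text{whenever all }\|y_i\|\leq1.
\]
\end{lemma}
Proof)
For \(|a|\leq1\) we have \(2^{-|a|}\leq1-a/2\leq e^{-a/2}\). So
\begin{equation}\label{ratio}
\Psi(y)/\Psi(x)\geq2^{-\sum_i|\psi_i(y_i)|}\exp\Bigl(\frac12\sum_i\psi_i(x_i)\Bigr).
\end{equation}

Let \(G=Z\).
For each \(\sigma\), choose a functional \(\phi_\sigma\) of norm at most one with \(\phi_\sigma(\sum_i\sigma_ix_i)=\|\sum_i\sigma_ix_i\|\).
Put \(\psi_i:=\Eb_\sigma\sigma_i\phi_\sigma\).
Then \(\sum_i\psi_i(x_i)=Z(x)\).
If \(\tau_i\in\{-1,1\}\) is the sign of \(\psi_i(y_i)\), then
\[
\sum_i|\psi_i(y_i)|=\Eb_\sigma\phi_\sigma\Bigl(\sum_i\sigma_i\tau_iy_i\Bigr)\leq Z(y).
\]
The claim follows from (\ref{ratio}).

Let \(G=V\).
Choose \(h\in\Hc\) with \(v:=\frac12\sum_ix_i(h)^2\geq V(x)-1\), and put \(\psi_i(y_i):=x_i(h)y_i(h)\).
Then \(\sum_i\psi_i(x_i)=2v\) and \(\sum_i|\psi_i(y_i)|\leq v+V(y)\).
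The right side of (\ref{ratio}) is at least \(2^{-V(y)}e^{(1-\ln2)v}\).
The claim follows because \(1-\ln2>0.3\) and \(e^{-0.3}>1/2\).
\qed

\begin{lemma}\label{lem-early}
For \(L\in\D\) and \(z\geq0\),
\[
\Pr(\exists n\leq L\ \ G_n\leq z)\leq49\Lambda\,2^z\exp(-\Eb G_L/4).
\]
\end{lemma}
Proof)
Since \(1-e^{-0.3}>1/4\), (\ref{self}) gives
\begin{equation}\label{laplace}
\Eb e^{-0.3G_n}\leq e^{-\Eb G_n/4}\leq e^{-\Eb G_L/4}\qquad(n\leq L).
\end{equation}
At most \(\Lambda\) elements of \(\D\) lie in \((L/k,L]\).
For each of them, \(\Pr(G_n\leq z)\leq2^ze^{-\Eb G_L/4}\) by Markov's inequality.
Split the elements \(n\leq L/k\) into at most \(\Lambda\) classes according to \(\log_2n\) modulo \(\Lambda\).
Within a class, successive elements have ratio at least \(k\).
It suffices to prove, for each nonempty class \(\D'\), that
\begin{equation}\label{class}
\Pr(\exists n\in\D'\ \ G_n\leq z)\leq48\cdot2^ze^{-\Eb G_L/4}.
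\end{equation}

Let \(\Delta^i_t(h):=h(X^i_t)-h(X^{k+i}_t)\).
For \(s\in\{0,\ldots,L-\lfloor L/k\rfloor\}^k\) and \(n\in\D'\), let \(y_i(s,n)\) be the average of \(\Delta^i_t\) over \(s_i\leq t<s_i+n\).
Call \(s\) bad if \(G(y(s,n))\leq z\) for some \(n\in\D'\).
The \(k\) pairs of paths are independent and stationary, so each \(s\) is bad with the probability on the left of (\ref{class}).
There are at least \(L^k(1-1/k)^k\geq L^k/4\) values of \(s\).

Now fix the paths, and apply Lemma~\ref{lem-linear} to \(x=(D^1_L,\ldots,D^k_L)\). Define
\[
g(t_1,\ldots,t_k):=\prod_{i=1}^k\bigl(1-\psi_i(\Delta^i_{t_i})/2\bigr)\quad\text{on }\{0,\ldots,L-1\}^k,
\]
and \(g:=0\) elsewhere.
Then \(g\geq0\), the sum of \(g\) is \(L^k\Psi(x)\), and its average on \(s+\{0,\ldots,n-1\}^k\) is \(\Psi(y(s,n))\).
If \(s\) is bad, one of these averages is at least \(2^{-z-1}e^{0.3G_L}\Psi(x)\).
By Lemma~\ref{lem-cubes}, the number of bad \(s\) is at most \(12L^k2^ze^{-0.3G_L}\).
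Taking expectations, dividing by \(L^k/4\), and using (\ref{laplace}), we obtain (\ref{class}).
\qed

\subsection{Proof}
First we compare \(G_n\) with its expectation.
Since \(\Eb G_n\) is nonincreasing, Lemma~\ref{lem-early} gives, for \(a>0\),
\[
\Pr(\exists n\ \ \Eb G_n\geq a,\ G_n\leq a/8)\leq49\Lambda e^{-a/8}.
\]
Here we let \(L\to\infty\) if \(\Eb G_n\geq a\) for all \(n\).
From (\ref{late}) and (\ref{self}) with \(\lambda=1\),
\[
\Pr(\exists n\ \ \Eb G_n\leq a,\ G_n>3a)\leq e^{-a}.
\]
Sum these bounds over \(a=56u\cdot2^j\), \(j\geq0\), and over the two choices of \(G\).
The total is at most \(200\Lambda e^{-7u}\leq\delta/2\).
Outside the corresponding events, for \(G=Z,V\) and all \(n\),
\[
\Eb G_n\leq16G_n+56u,\qquad G_n\leq6\,\Eb G_n+168u.
\]
Define \(\theta(n):=\Eb Z_n+\sqrt{u\,\Eb V_n}+u\).
We have shown that, with probability at least \(1-\delta/2\),
\begin{equation}\label{compare}
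\forall n\quad \theta(n)/C\leq kW_n\leq C\theta(n).
\end{equation}

Next we bound the error \(S_n:=k\|\bar A_n-p\|\).
The \(D^i_n\) are independent and symmetric, so \(\Eb Z_n=\Eb\|\sum_iD^i_n\|\).
Jensen's inequality and the triangle inequality give
\begin{equation}\label{symm}
kr(n)=\Eb S_n\leq\Eb Z_n\leq2kr(n).
\end{equation}
Moreover,
\[
\sup_h\sum_{i\leq k}\mathrm{Var}\,A^i_n(h)=\frac12\sup_h\sum_{i\leq k}\Eb D^i_n(h)^2\leq\Eb V_n.
\]
Bousquet's form of Talagrand's inequality \cite[Theorem~12.5]{blm13}, applied to the centered variables \(\pm(A^i_L(h)-p(h))\leq1\), therefore gives
\[
\ln\Eb e^{\lambda(S_L-\Eb S_L)}\leq v(e^\lambda-\lambda-1)\leq v\lambda^2\qquad(0\leq\lambda\leq1),
\]
where \(v:=\Eb V_L+2\Eb S_L\).
Use (\ref{late}) with \(\lambda=1\) if \(v\leq2u\), and with \(\lambda=\sqrt{2u/v}\) otherwise. We obtain
\begin{equation}\label{error}
\Pr\bigl(\exists n\geq L\ \ S_n>\Eb S_L+2\sqrt{2uv}+4u\bigr)\leq e^{-2u}.
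\end{equation}
By (\ref{symm}), the threshold in (\ref{error}) is at most \(C\theta(L)\).

We have \(1\leq\theta(n)/u\leq k+\sqrt{k/2}+1\leq2k\).
Group the elements of \(\D\) by the integer part of \(\log_2(\theta(n)/u)\).
There are at most \(\Lambda+2\leq3\Lambda\) groups.
Apply (\ref{error}) to the least element \(L\) of each group, and note that \(\theta(L)\leq2\theta(n)\) for every \(n\) in that group.
With probability at least \(1-3\Lambda e^{-2u}\geq1-\delta/2\),
\[
\forall n\quad S_n\leq C\theta(n).
\]
Together with (\ref{compare}) and (\ref{symm}), this proves the first inequality of the theorem.

Finally, Khintchine's inequality gives \(V_n\leq CZ_n^2\).
Expanding (\ref{self}) at \(\lambda=0\) gives \(\mathrm{Var}\,Z_n\leq\Eb Z_n\).
Hence \(\sqrt{\Eb V_n}\leq C(\Eb Z_n+1)\), and by (\ref{symm}),
\[
\theta(n)\leq C\bigl(\sqrt u\,kr(n)+u\bigr).
\]
With (\ref{compare}), this proves the second inequality.
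\qed

\end{document}
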